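\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assC}{Assumption (C)}
\newtheorem*{assZ}{Assumption (Z)}
\newtheorem*{assI}{Assumption (I)}
\newtheorem*{assR}{Assumption (R)}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{Step} #1.\ }

\title[Dynamic programming for target games with controlled loss]
{A short proof of geometric dynamic programming for stochastic target games with controlled loss}
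\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the relaxed geometric dynamic programming principle of Bouchard, Moreau and Nutz. We work in their abstract setting, with a deterministic value and their conditions on concatenation, integrability and regularity. The proof takes place on finite time grids. It uses no continuous-time decomposition of submartingales and never switches strategies at a random time. As a result, three of the original hypotheses can be dropped: the stopping times and martingales in the second half of the principle need not be nonanticipating in the adverse control.
\end{abstract}

\maketitle

\section{Introduction}

We consider a game in which a state process $Z^{\fu,\nu}_{t,z}$, started from $z$ at time $t$, is driven by an adverse control $\nu$ and by the response $\fu[\nu]$ of a strategy $\fu$. Given a function $\ell$, the pair $(z,p)$ belongs to the reachability set $\Lambda(t)$ if some strategy guarantees
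\[
\E\bigl[\ell\bigl(Z^{\fu,\nu}_{t,z}(T)\bigr)\,\big|\,\F_t\bigr]\ge p
\qquad\text{a.s. for every }\nu .
\]
The main theorem of Bouchard, Moreau and Nutz \cite[Theorem 2.1]{BMN} is a geometric dynamic programming principle (GDP) for $\Lambda$, in which the threshold $p$ evolves as a martingale $M^\nu$. Under the assumptions recalled below, it makes two assertions. By (GDP1), a pair $(Z,M)$ that starts in $\Lambda$ can be kept in a closure of $\Lambda$. By (GDP2), if the pair can be steered into a uniform interior of $\Lambda$ at stopping times $\tau^\nu$, and a uniform integrability condition holds, then $(z,p-\eps)\in\Lambda(t)$ for all $\eps>0$.

Our purpose is to simplify the proof. Let $K$ be the value of the game, which is assumed to be deterministic, and let $Y(s)=K(s,Z^{\fu,\nu}_{t,z}(s))$. We obtain both assertions by looking at $Y$ on dyadic grids only.

The main change concerns (GDP2), where we argue from the side of the adverse player. The proof in \cite{BMN} builds a strategy that switches at a discretization of $\tau^\nu$, for all $\nu$ at once. This calls for an induction to show that the strategy is admissible, a lattice argument for the error terms, and a reduction to stopped martingales. These steps require $\tau^\nu$ and $M^\nu$ to be nonanticipating in $\nu$. We keep the given strategy and build, for each grid, \emph{one adverse control} under which $Y$ is nearly a supermartingale. Optional stopping then applies to whichever stopping time is attached to that control. The three steps disappear, and so do the hypotheses behind them.

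For (GDP1), the proof in \cite{BMN} takes right limits of the adverse player's value process, turns it into an optional strong submartingale by an argument of Lenglart, and applies the Mertens decomposition. But the conclusion involves only the closure of $\Lambda$, so it is enough to have a martingale below $Y$ at dyadic times. A weak limit of discrete Doob martingales has this property, and no regular version of the value process is needed.

The GDP for stochastic targets is due to Soner and Touzi \cite{ST}, and the martingale threshold to Bouchard, Elie and Touzi \cite{BET}. From \cite{BMN} we retain the adverse player's value process, the final uniform integrability estimate, and the pasting and covering arguments at a fixed time, for which see also \cite{BL}. All of these are proved here. Our compactness estimate for Doob decompositions is that of Rao \cite{Rao}; see also \cite{BSV}. Building a response step by step along a partition is a classical device in differential games \cite{KS,FS,Sw}. Closest to our use of it is Krylov \cite{Kr}, who obtains approximate supermartingales in this way and deduces dynamic programming at arbitrary control-dependent stopping times for nondegenerate diffusion games. His one-step estimate comes from It\^o's formula and regular solutions of the Isaacs equation. No equation is available here, and we derive the estimate from the definition of $K$. The later papers \cite{BN,BaLi} on target games treat almost-sure targets for controlled diffusions by viscosity methods, and do not cover the abstract theorem.

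Sections \ref{sec:problem} and \ref{sec:gdp} contain the setting and the theorem. Its two parts are proved in Sections \ref{sec:gdp1} and \ref{sec:gdp2}.

\section{Geometric dynamic programming principle}

\subsection{Problem statement}\label{sec:problem}

The setting is that of \cite{BMN}. Let $T>0$ and let $(\Omega,\F,(\F_s)_{s\in[0,T]},\mathbb{P})$ satisfy the usual conditions. We write $\E_s=\E[\,\cdot\,|\F_s]$. Relations between random variables or between events are understood up to null sets. The stopping times with values in $[t,T]$ form the set $\mathcal{T}_t$, and the right-continuous martingales with $M(t)=p$ form the set $\mathcal{M}_{t,p}$.

The controls of the two players form sets $\mathcal{U}$ and $\V$ of processes indexed by $[0,T]$, and $\fU$ is a set of maps $\fu:\V\to\mathcal{U}$, called strategies. The state space is a metric space $(\mathcal{Z},d)$. To each $(t,z)\in[0,T]\times\mathcal{Z}$ and $(\fu,\nu)\in\fU\times\V$ corresponds an adapted c\`adl\`ag process $Z^{\fu,\nu}_{t,z}=Z^{\fu[\nu],\nu}_{t,z}$ in $\mathcal{Z}$ that equals $z$ at time $t$. The function $\ell:\mathcal{Z}\to\mathbb{R}$ is Borel, and every payoff
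\[
G^{\fu,\nu}_{t,z}:=\ell\bigl(Z^{\fu,\nu}_{t,z}(T)\bigr)
\]
is integrable. Put
\begin{gather*}
I(t,z,\fu,\nu):=\E_t G^{\fu,\nu}_{t,z},\qquad
J(t,z,\fu):=\essinf_{\nu\in\V}I(t,z,\fu,\nu),\\
\Lambda(t):=\{(z,p)\in\mathcal{Z}\times\mathbb{R}:\ J(t,z,\fu)\ge p\text{ for some }\fu\in\fU\}.
\end{gather*}
The set $\bar\Lambda(t)$ consists of the pairs $(z,p)$ for which there are $(t_k,z_k,p_k)\to(t,z,p)$ with $t_k\ge t$ and $(z_k,p_k)\in\Lambda(t_k)$. For $\iota>0$, the set $\Lambda_\iota(t)$ consists of the pairs $(z,p)$ such that $(z',p')\in\Lambda(t')$ whenever $t'\in[0,T]$ and $|t-t'|+d(z,z')+|p-p'|<\iota$.

Controls are concatenated by $\nu\oplus_s\bar\nu:=\nu\one_{[0,s]}+\bar\nu\one_{(s,T]}$, and strategies by $(\fu\oplus_s\bar\fu)[\nu]:=\fu[\nu]\oplus_s\bar\fu[\nu]$. We denote by $\{\nu=_{(r,s]}\bar\nu\}$ the set of $\omega$ at which the two paths agree on $(r,s]$. The adverse player's value process is
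\[
S^{\fu,\nu}_{t,z}(s):=\essinf_{\bar\nu\in\V}\E_s G^{\fu,\nu\oplus_s\bar\nu}_{t,z},\qquad s\in[t,T].
\]
Finally, for each $s$ we are given a collection $\mathfrak{F}_s$ of families $\{A^\nu,\nu\in\V\}\subset\F_s$, along which strategies may be pasted.

\subsection{The geometric dynamic programming principle}\label{sec:gdp}

The following conditions are taken from \cite{BMN} and keep their labels. They are imposed for all $0\le t\le s\le T$, all $z\in\mathcal{Z}$, and all strategies in $\fU$ and controls in $\V$ that appear in them.

\begin{assC}\leavevmode
\begin{itemize}
\item[(C1)] If $A\in\F_s$, then $\nu_0\oplus_s(\nu_1\one_A+\nu_2\one_{A^c})\in\V$.
\item[(C2)] If $\{A_j^\nu,\nu\in\V\}\in\mathfrak{F}_s$ for each $j\ge1$, and $(A_j^\nu)_{j\ge1}$ partitions $\Omega$ for each $\nu$, then the map $\nu\mapsto\fu_0[\nu]\oplus_s\sum_{j\ge1}\fu_j[\nu]\one_{A_j^\nu}$ belongs to $\fU$.
\item[(C3)] The map $\fu[\nu\oplus_s\cdot\,]$ belongs to $\fU$.
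\item[(C4)] A family $\{A^\nu,\nu\in\V\}\subset\F_s$ belongs to $\mathfrak{F}_s$ if, for all $\nu_1,\nu_2$, the events $A^{\nu_1}$ and $A^{\nu_2}$ agree on $\{\nu_1=_{(0,s]}\nu_2\}$.
\end{itemize}
\end{assC}

\begin{assZ}\leavevmode
\begin{itemize}
\item[(Z1)] $Z^{\fu_1,\nu}_{t,z}(s)=Z^{\fu_2,\nu}_{t,z}(s)$ on $\{\fu_1[\nu]=_{(t,s]}\fu_2[\nu]\}$.
\item[(Z2)] $Z^{\fu,\nu_1}_{t,z}(s)=Z^{\fu,\nu_2}_{t,z}(s)$ on $\{\nu_1=_{(0,s]}\nu_2\}$.
\item[(Z4)] $\esssup_{\fu\in\fU}J(t,z,\fu)$ equals a real constant $K(t,z)$.
\end{itemize}
\end{assZ}

\begin{assI}
There are adapted right-continuous processes $N^{\fu,\nu}_{t,z}$ and $L^{\fu,\nu}_{t,z}$ with the following properties for all $s\in[t,T]$.
\begin{itemize}
\item[(I1)] $N^{\fu,\nu}_{t,z}$ is of class (D), and $S^{\fu,\nu}_{t,z}(s)\ge N^{\fu,\nu}_{t,z}(s)$.
\item[(I2)] $L^{\fu,\nu}_{t,z}(s)$ is integrable, and $\E_sG^{\fu\oplus_s\bar\fu,\nu}_{t,z}\ge L^{\fu,\nu}_{t,z}(s)$ for all $\bar\fu\in\fU$. In addition, $L^{\fu,\nu_1}_{t,z}(s)=L^{\fu,\nu_2}_{t,z}(s)$ on $\{\nu_1=_{(0,s]}\nu_2\}$.
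\end{itemize}
\end{assI}

\begin{assR}
For each $\eps>0$, the following hold.
\begin{itemize}
\item[(R1)] There are a Borel partition $(B_j)_{j\ge1}$ of $\mathcal{Z}$ and points $z_j\in\mathcal{Z}$, not depending on $(\fu,\nu)$, such that on $\{Z^{\fu,\nu}_{t,z}(s)\in B_j\}$,
\begin{gather}
\E_sG^{\fu,\nu}_{t,z}\ge I(s,z_j,\fu,\nu)-\eps,\label{Ra}\\
S^{\fu,\nu}_{t,z}(s)\le J(s,z_j,\fu[\nu\oplus_s\cdot\,])+\eps,\label{Rb}\\
\bigl|K(s,Z^{\fu,\nu}_{t,z}(s))-K(s,z_j)\bigr|\le\eps.\label{Rc}
\end{gather}
\item[(R2)] $\displaystyle\lim_{\delta\to0}\ \sup_{\nu\in\V,\,\tau\in\mathcal{T}_t}\mathbb{P}\Bigl\{\sup_{0\le h\le\delta}d\bigl(Z^{\fu,\nu}_{t,z}((\tau+h)\wedge T),Z^{\fu,\nu}_{t,z}(\tau)\bigr)\ge\eps\Bigr\}=0$.
\end{itemize}
\end{assR}

\begin{theorem}\label{thm}
Suppose that \textup{(C)}, \textup{(Z)}, \textup{(I)} and \textup{(R)} hold, and let $(t,z,p)\in[0,T]\times\mathcal{Z}\times\mathbb{R}$.

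\smallskip\noindent\textup{(GDP1)} If $(z,p)\in\Lambda(t)$, there are $\fu\in\fU$ and $\{M^\nu,\nu\in\V\}\subset\mathcal{M}_{t,p}$ such that
\[
\bigl(Z^{\fu,\nu}_{t,z}(\tau),M^\nu(\tau)\bigr)\in\bar\Lambda(\tau)
\qquad\text{a.s. for all $\nu\in\V$ and $\tau\in\mathcal{T}_t$.}
\]

\noindent\textup{(GDP2)} Let $\iota>0$ and $\fu\in\fU$. Suppose that for each $\nu\in\V$ we are given $M^\nu\in\mathcal{M}_{t,p}$ and $\tau^\nu\in\mathcal{T}_t$ with
\[
\bigl(Z^{\fu,\nu}_{t,z}(\tau^\nu),M^\nu(\tau^\nu)\bigr)\in\Lambda_\iota(\tau^\nu)\qquad\text{a.s.}
\]
If $\{M^\nu(\tau^\nu)^+:\nu\in\V\}$ and $\{L^{\fu,\nu}_{t,z}(\tau)^-:\nu\in\V,\ \tau\in\mathcal{T}_t\}$ are uniformly integrable, then $(z,p-\eps)\in\Lambda(t)$ for every $\eps>0$.
\end{theorem}

\begin{remark}
(a) Theorem \ref{thm} contains \cite[Theorem 2.1]{BMN}. There, the families $\{\tau^\nu\}$ and $\{M^\nu\}$ in (GDP2) must belong to classes $\mathfrak{T}_t$ and $\mathfrak{M}_{t,p}$, which are subject to three further conditions of nonanticipativity, (C5), (C6) and (Z3). We need neither these classes nor these conditions. For the same reason we do not pursue the side observation \cite[Remark 2.2]{BMN} that the martingales in (GDP1) can be chosen nonanticipating.

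(b) We apply (C4) to the same two kinds of families as \cite{BMN} does: constant ones, and those of the form $A^\nu=\{Z^{\fu,\nu}_{t,z}(s)\in B\}$ with $B$ Borel. For the latter, the required identity comes from (Z2), so both proofs read it up to null sets.
\end{remark}

We use three textbook facts. First, an essential supremum is the supremum of a countable subfamily, and the essential infimum of a downward directed family is the limit of a decreasing sequence in that family \cite[Proposition VI-1-1]{Ne}. Second, a uniformly integrable sequence has a subsequence that converges weakly in $L^1$ \cite[Chapter 4]{Ka}. Third, under the usual conditions a martingale has a c\`adl\`ag version, and right-continuous martingales satisfy optional sampling at bounded stopping times \cite[Chapter 7]{Ka}.

\subsection{Proof of (GDP1)}\label{sec:gdp1}

Both parts of the theorem are trivial for $t=T$, because $\Lambda_\iota(T)\subset\Lambda(T)\subset\bar\Lambda(T)$. For the rest of the paper we fix $(t,z)$ with $t<T$, omit these subscripts, and set
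\[
Y^{\fu,\nu}(s):=K\bigl(s,Z^{\fu,\nu}(s)\bigr),\qquad s\in[t,T].
\]
By \eqref{Rc}, $Y^{\fu,\nu}(s)$ is an a.s. limit of $\F_s$-measurable variables, hence $\F_s$-measurable. Let $\V(\nu,s)$ be the set of controls in $\V$ that coincide with $\nu$ on $[0,s]$. By (C1), these are exactly the controls $\nu\oplus_s\bar\nu$ in the definition of $S^{\fu,\nu}(s)$. Let $D_n$ be the grid of points $t_i=t+i2^{-n}(T-t)$, $0\le i\le2^n$, and let $D=\bigcup_nD_n$.

We begin with two lemmas that serve both parts. The first is a form of \cite[Lemma 2.4]{BMN}.

\begin{lemma}\label{lem:K}
For all $(s,y,q)\in[0,T]\times\mathcal{Z}\times\mathbb{R}$,
\[
q<K(s,y)\quad\Longrightarrow\quad(y,q)\in\Lambda(s)\quad\Longrightarrow\quad q\le K(s,y).
\]
\end{lemma}

\begin{proof}
The second implication is immediate from (Z4). For the first, choose strategies $\fu_k$ with $\sup_kJ(s,y,\fu_k)=K(s,y)>q$, and then an $\F_s$-measurable partition $(A_k)$ of $\Omega$ with $J(s,y,\fu_k)>q$ on $A_k$. By (C4) and (C2), $\fu:=\fu_1\oplus_s\sum_k\fu_k\one_{A_k}$ is a strategy. By (Z1), $I(s,y,\fu,\nu)=I(s,y,\fu_k,\nu)>q$ on $A_k$ for every $\nu$. Hence $J(s,y,\fu)\ge q$.
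\end{proof}

\begin{lemma}\label{lem:S}
For all $\fu\in\fU$, $\nu\in\V$ and $s\in[t,T]$,
\begin{equation}\label{LSY}
L^{\fu,\nu}(s)\le S^{\fu,\nu}(s)\le Y^{\fu,\nu}(s),
\end{equation}
and there are $\nu_k\in\V(\nu,s)$ such that $\E_sG^{\fu,\nu_k}\to S^{\fu,\nu}(s)$ in $L^1$.
\end{lemma}

\begin{proof}
For $\nu'\in\V(\nu,s)$, condition (I2) with $\bar\fu=\fu$ gives $\E_sG^{\fu,\nu'}\ge L^{\fu,\nu'}(s)=L^{\fu,\nu}(s)$. This proves the first inequality. The second holds because, for any $\eps>0$, we have by \eqref{Rb}, (C3), (Z4) and \eqref{Rc} that
\[
S^{\fu,\nu}(s)\le K(s,z_j)+\eps\le Y^{\fu,\nu}(s)+2\eps\qquad\text{on }\{Z^{\fu,\nu}(s)\in B_j\}.
\]

Given $\nu',\nu''\in\V(\nu,s)$, let $A=\{\E_sG^{\fu,\nu'}\le\E_sG^{\fu,\nu''}\}$. By (C1), the control $\nu'\one_A+\nu''\one_{A^c}$ lies in $\V(\nu,s)$, and by (Z2) its conditional payoff is $\E_sG^{\fu,\nu'}\wedge\E_sG^{\fu,\nu''}$. The family defining $S^{\fu,\nu}(s)$ is thus directed downward, so a sequence in it decreases to $S^{\fu,\nu}(s)$. The convergence holds in $L^1$ since the lower bound $L^{\fu,\nu}(s)$ is integrable.
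\end{proof}

Now let $(z,p)\in\Lambda(t)$ and choose $\fu$ with $J(t,z,\fu)\ge p$. We construct $M=M^\nu$ for a fixed $\nu$ and omit the superscripts $\fu,\nu$. Note that $S(t)\ge p$. Moreover, $S$ is a submartingale: if $t\le r\le s$, the controls $\nu_k$ of Lemma \ref{lem:S} lie in $\V(\nu,s)\subset\V(\nu,r)$, so that $S(r)\le\E_rG^{\fu,\nu_k}\to\E_rS(s)$ in $L^1$. Its Doob compensator on $D_n$ is given by
\[
A^n(t):=0,\qquad A^n(t_{i+1}):=A^n(t_i)+\E_{t_i}S(t_{i+1})-S(t_i).
\]
Thus $A^n$ is nondecreasing and $S-A^n$ is a martingale on $D_n$.

\step{1} \emph{The sequence $(A^n(T))_{n\ge1}$ is uniformly integrable.}

\smallskip
This is Rao's estimate \cite{Rao}. For $c>0$, let $\rho$ be the first $t_i<T$ with $A^n(t_{i+1})>c$, and let $\rho=T$ if there is none. It is a stopping time because $A^n(t_{i+1})$ is $\F_{t_i}$-measurable. Since $A^n(\rho)\le c\wedge A^n(T)$, optional stopping on $D_n$ and (I1) give
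\begin{align*}
\E\bigl[(A^n(T)-c)^+\bigr]&\le\E[A^n(T)-A^n(\rho)]=\E[S(T)-S(\rho)]\\
&\le\E\bigl[(S(T)-N(\rho))\one_{\{\rho<T\}}\bigr].
\end{align*}
Here $\mathbb{P}\{\rho<T\}=\mathbb{P}\{A^n(T)>c\}\le\E[S(T)-S(t)]/c$. As $N$ is of class (D), the last expectation in the display tends to zero as $c\to\infty$, uniformly in $n$. The claim follows, since $x\one_{\{x>2c\}}\le2(x-c)^+$.

\step{2} \emph{There is $M\in\mathcal{M}_{t,p}$ with $M(s)\le Y(s)$ for all $s\in D$.}

\smallskip
Let $\xi$ be the weak $L^1$ limit of a subsequence of $(A^n(T))$, and let $M$ be a c\`adl\`ag version of
\[
M(s):=p+\E_s[S(T)-S(t)-\xi],\qquad s\in[0,T].
\]
If $s\in D$, then $s\in D_n$ for all large $n$, and
\[
p+\E_s[S(T)-S(t)-A^n(T)]=p+S(s)-S(t)-A^n(s).
\]
The right-hand side is at most $S(s)$, and it equals $p$ when $s=t$. Integrating over an arbitrary event in $\F_s$ and passing to the limit along the subsequence, we find that $M(s)\le S(s)$ and $M(t)=p$. Finally, $S(s)\le Y(s)$ by \eqref{LSY}.

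\step{3} \emph{Almost surely, $(Z(s),M(s))\in\bar\Lambda(s)$ for all $s\in[t,T]$.}

\smallskip
Since $D$ is countable, almost every path satisfies $M(r)\le K(r,Z(r))$ for all $r\in D$. Fix such a path and $s\in[t,T]$, and choose $r_k\in D\cap[s,T]$ with $r_k\to s$. By Lemma \ref{lem:K}, the pair $(Z(r_k),M(r_k)-1/k)$ belongs to $\Lambda(r_k)$. By right-continuity, it converges to $(Z(s),M(s))$. This proves the claim, and (GDP1) follows on taking $s=\tau(\omega)$. \qed

\subsection{Proof of (GDP2)}\label{sec:gdp2}

Fix the strategy $\fu$ of (GDP2). The stopping times $\tau^\nu$ and the martingales $M^\nu$ play no role until the last step.

\step{1} \emph{Given $s\in[t,T]$ and $\eps>0$, there is $\fw\in\fU$ such that, for every $\nu\in\V$, we have $\fw[\nu]=\fu[\nu]$ on $[0,s]$ and}
\begin{equation}\label{cover}
Y^{\fu,\nu}(s)\le\E_sG^{\fw,\nu}+3\eps.
\end{equation}

This is the covering argument of \cite{BMN} at a deterministic time. Take $(B_j,z_j)$ from (R1) and let $C^\nu_j=\{Z^{\fu,\nu}(s)\in B_j\}$. Lemma \ref{lem:K} provides strategies $\fu_j$ with $J(s,z_j,\fu_j)\ge K(s,z_j)-\eps$. By (Z2), (C4) and (C2),
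\[
\fw[\nu]:=\fu[\nu]\oplus_s\sum_{j\ge1}\fu_j[\nu]\one_{C_j^\nu}
\]
defines a strategy, and $Z^{\fw,\nu}(s)=Z^{\fu,\nu}(s)$ by (Z1). On $C^\nu_j$, we use \eqref{Ra}, (Z1), the choice of $\fu_j$ and \eqref{Rc} to get
\[
\E_sG^{\fw,\nu}\ge I(s,z_j,\fw,\nu)-\eps=I(s,z_j,\fu_j,\nu)-\eps\ge K(s,z_j)-2\eps\ge Y^{\fu,\nu}(s)-3\eps.
\]
This is \eqref{cover}. Together with \eqref{LSY}, it also shows that $Y^{\fu,\nu}(s)$ is integrable.

\step{2} \emph{Given $t\le r<s\le T$, $\nu\in\V$ and $\eta>0$, there is $\nu'\in\V(\nu,r)$ such that}
\begin{equation}\label{onestep}
\E\Bigl[\bigl(\E_rY^{\fu,\nu'}(s)-Y^{\fu,\nu'}(r)\bigr)^+\Bigr]\le\eta.
\end{equation}

Take $\fw$ from Step 1 at time $s$, with $\eps=\eta/4$. We shall let $\nu'$ be a nearly optimal reply to $\fw$ from time $r$ on. For any $\nu'\in\V(\nu,r)$, conditions (Z2) and (Z1) and inequality \eqref{LSY} give
\[
Y^{\fu,\nu'}(r)=Y^{\fu,\nu}(r)=Y^{\fw,\nu}(r)\ge S^{\fw,\nu}(r).
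\]
Combining this with \eqref{cover} for $\nu'$, we obtain
\[
\E_rY^{\fu,\nu'}(s)-Y^{\fu,\nu'}(r)\le\bigl(\E_rG^{\fw,\nu'}-S^{\fw,\nu}(r)\bigr)+3\eps.
\]
By Lemma \ref{lem:S} for $(\fw,\nu,r)$, we can choose $\nu'$ so that the term in parentheses has $L^1$ norm at most $\eps$. This yields \eqref{onestep}.

\step{3} \emph{For each $n\ge1$ there is $\nu_n\in\V$ such that every stopping time $\sigma$ with values in $D_n$ satisfies}
\begin{equation}\label{super}
\E\bigl[Y^{\fu,\nu_n}(\sigma)\bigr]\le K(t,z)+2^{-n}.
\end{equation}

Start from any control and apply Step 2 with $\eta=4^{-n}$ to $(r,s)=(t_i,t_{i+1})$, for $i=0,\dots,2^n-1$ in turn, each time to the control just obtained. The later applications leave the control unchanged on $[0,t_{i+1}]$, so by (Z2) they preserve \eqref{onestep} for $(t_i,t_{i+1})$. The final control $\nu_n$ therefore satisfies \eqref{onestep} on all $2^n$ intervals. With $Y=Y^{\fu,\nu_n}$, we have $Y(t)=K(t,z)$ and $\{\sigma>t_i\}\in\F_{t_i}$, whence
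\[
\E[Y(\sigma)]-K(t,z)=\sum_{i=0}^{2^n-1}\E\Bigl[\one_{\{\sigma>t_i\}}\bigl(\E_{t_i}Y(t_{i+1})-Y(t_i)\bigr)\Bigr]\le2^n4^{-n}.
\]

\step{4} \emph{We have $p\le K(t,z)$.}

\smallskip
Put $\tau_n=\tau^{\nu_n}$ and $m_n=M^{\nu_n}(\tau_n)$, so that $\E[m_n]=p$ by optional sampling. Let $\sigma_n$ be the first point of $D_n$ in $[\tau_n,T]$. It is a stopping time, and $0\le\sigma_n-\tau_n\le2^{-n}T$. Consider the event
\[
F_n:=\{m_n>Y^{\fu,\nu_n}(\sigma_n)\}.
\]
On $F_n$, Lemma \ref{lem:K} shows that $(Z^{\fu,\nu_n}(\sigma_n),m_n)\notin\Lambda(\sigma_n)$, whereas $(Z^{\fu,\nu_n}(\tau_n),m_n)\in\Lambda_\iota(\tau_n)$ by hypothesis. As soon as $2^{-n}T\le\iota/2$, this forces
\[
d\bigl(Z^{\fu,\nu_n}(\sigma_n),Z^{\fu,\nu_n}(\tau_n)\bigr)\ge\iota/2\qquad\text{on }F_n.
\]
Hence $\mathbb{P}(F_n)\to0$ by (R2). Using \eqref{super}, and \eqref{LSY} at the finitely many values of $\sigma_n$, we get
\begin{align*}
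p&\le\E\bigl[Y^{\fu,\nu_n}(\sigma_n)\bigr]+\E\bigl[\bigl(m_n-Y^{\fu,\nu_n}(\sigma_n)\bigr)\one_{F_n}\bigr]\\
&\le K(t,z)+2^{-n}+\E\bigl[\bigl(m_n^++L^{\fu,\nu_n}(\sigma_n)^-\bigr)\one_{F_n}\bigr].
\end{align*}
The last term tends to zero by the assumed uniform integrability. Thus $p\le K(t,z)$, and Lemma \ref{lem:K} gives $(z,p-\eps)\in\Lambda(t)$ for every $\eps>0$. \qed

\begin{thebibliography}{99}

\bibitem{BaLi} E. Bayraktar and J. Li (2016). Stochastic Perron for stochastic target games. \emph{Ann. Appl. Probab.} \textbf{26}, 1082--1110.

\bibitem{BSV} M. Beiglb\"ock, W. Schachermayer and B. Veliyev (2012). A short proof of the Doob--Meyer theorem. \emph{Stochastic Process. Appl.} \textbf{122}, 1204--1209.

\bibitem{BET} B. Bouchard, R. Elie and N. Touzi (2009). Stochastic target problems with controlled loss. \emph{SIAM J. Control Optim.} \textbf{48}, 3123--3150.

\bibitem{BMN} B. Bouchard, L. Moreau and M. Nutz (2014). Stochastic target games with controlled loss. \emph{Ann. Appl. Probab.} \textbf{24}, 899--934.

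\bibitem{BN} B. Bouchard and M. Nutz (2016). Stochastic target games and dynamic programming via regularized viscosity solutions. \emph{Math. Oper. Res.} \textbf{41}, 109--124.

\bibitem{BL} R. Buckdahn and J. Li (2008). Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations. \emph{SIAM J. Control Optim.} \textbf{47}, 444--475.

\bibitem{FS} W. H. Fleming and P. E. Souganidis (1989). On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.} \textbf{38}, 293--314.

\bibitem{Ka} O. Kallenberg (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer, New York.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin (1988). \emph{Game-Theoretical Control Problems}. Springer, New York.

\bibitem{Kr} N. V. Krylov (2013). On the dynamic programming principle for uniformly nondegenerate stochastic differential games in domains. \emph{Stochastic Process. Appl.} \textbf{123}, 3273--3298.

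\bibitem{Ne} J. Neveu (1975). \emph{Discrete-Parameter Martingales}. North-Holland, Amsterdam.

\bibitem{Rao} K. M. Rao (1969). On decomposition theorems of Meyer. \emph{Math. Scand.} \textbf{24}, 66--78.

\bibitem{ST} H. M. Soner and N. Touzi (2002). Dynamic programming for stochastic target problems and geometric flows. \emph{J. Eur. Math. Soc.} \textbf{4}, 201--236.

\bibitem{Sw} A. \'Swi\k{e}ch (1996). Another approach to the existence of value functions of stochastic differential games. \emph{J. Math. Anal. Appl.} \textbf{204}, 884--897.

\end{thebibliography}

\end{document}
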